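# CROSS-VALIDATED KERNEL AND SPLINE ESTIMATORS OF THE DISTRIBUTION FUNCTION WITH PRESCRIBED ACCURACY

Claude

*Autonomous unpublished manuscript*

*Abstract.* Kernel and spline estimators whose window is chosen by least-squares cross-validation, with no lower limit on the search, are shown to satisfy Dvoretzky–Kiefer–Wolfowitz type inequalities for all continuous distributions on the line. For a class of second order kernels including the Gaussian and Epanechnikov ones, and for symmetric B-spline estimators of order at least two, the estimator lies within $Cn^{-2/5}$ of the empirical distribution function for every sample of distinct points. For regular kernels of finite order with monotone Fourier transform, the number of observations needed for a prescribed accuracy is determined asymptotically, with its constant. For regular monotone flat-top kernels the worst error has exact order $n^{-1/2}\log n$. The logarithm can be removed at the cost of a factor $1+\delta$ in the mean integrated squared error at bounded densities that are not band-limited, and the best constant in the resulting root-$n$ bound has order $\log(1/\delta)$.

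*Mathematics Subject Classification*: Primary 62G07; Secondary 62G30, 60E15, 41A15.

*Key words and phrases*: distribution estimation, Dvoretzky–Kiefer–Wolfowitz inequality, cross-validation, kernel estimators, spline estimators.

**1. Introduction.** Write $\mathcal F$ for the set of continuous distribution functions on $\mathbb R$ and $\|\cdot\|$ for the supremum norm. Let $X_1,\dots,X_n$, $n\ge2$, be a sample from $F\in\mathcal F$, with empirical measure $\mu_n$ and empirical distribution function $F_n$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, with Massart's constant [12], states that

$$P\{\|F_n-F\|>\varepsilon\}\le 2e^{-2n\varepsilon^2}.\tag{1.1}$$

It gives a sample size that guarantees a prescribed accuracy whatever $F$ is.

Zieliński [19] showed that no such guarantee exists for kernel estimators with a non-random window. Ciesielski and Zieliński [5] proved the same for polynomial estimators. They recovered the inequality for polynomials and for splines with equally spaced knots by restricting $F$ to a smoothness class and choosing the smoothing parameter from that class. The recent bounds in [1] also involve a modulus of smoothness of $F$. The guarantees known to us that hold on all of $\mathcal F$ are built into the estimator: the knots or the window are tied to the spacings of the sample [5, 19], or closeness to $F_n$ is imposed as a constraint [8, 10, 13].

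We show that one of the standard ways of choosing the window already carries such a guarantee. For a kernel $K$ put $K_h(x)=h^{-1}K(x/h)$ and $F_{h,n}=K_h*F_n$. The least-squares cross-validation criterion of Rudemo [15] and Bowman [3] is

$$CV(h)=\|K_h*\mu_n\|_2^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).\tag{1.2}$$

Let $\hat h$ be a measurably chosen minimizer over all $h>0$, and put $\hat F=F_{\hat h,n}$. The criterion was designed for square integrable densities and does not mention the Kolmogorov distance. Nevertheless, for the Gaussian kernel and *every* sample of distinct points,

$$\|\hat F-F_n\|\le 6n^{-2/5}.$$

Consequently, for all $F\in\mathcal F$, singular ones included,

$$P\{\|\hat F-F\|>\varepsilon+6n^{-2/5}\}\le2e^{-2n\varepsilon^2}.\tag{1.3}$$

Section 2 specifies the kernels considered, and Section 3 proves inequalities of this type for all of them. In Section 4 we find the exact asymptotic worst error for kernels of finite order with monotone Fourier transform. For the Gaussian kernel the required number of observations is asymptotically $0.0144\ldots\,\varepsilon^{-5/2}$, at any fixed confidence level. Section 5 treats monotone flat-top kernels. There no window selector can be both asymptotically optimal for every bounded density that is not band-limited and root-$n$ consistent for $F$, and we determine the order of the trade-off. In Section 6 we remove the Hölder condition from [5, Theorem 5.1] for the symmetric spline estimators of order at least two, with a cross-validated window and at the rate $n^{-2/5}$.

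The classical theorem on (1.2), due to Stone [18], gives asymptotic optimality for one bounded density at a time. Hjort and Walker [10] observed that at a smooth density the usual window produces a deviation of order $n^{-2/5}$ from $F_n$. What is new here is that no distribution, and indeed no sample, produces a deviation of larger order. Bickel and Ritov [2] and Giné and Nickl [8, 9] showed that optimal *rates* for the density are compatible with root-$n$ estimation of $F$; Section 5 concerns the optimal *constant*. Finally, cross-validation is known to collapse to $h=0$ on data with many ties [17, Section 3.4.3]. Our proofs can be read as a quantitative form of that behaviour.

**2. Preliminaries on kernels and cross-validation.** Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$. The characteristic functions of $F_n$ and $F$ are $\varphi_n$ and $\varphi$.

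A *kernel* is a continuous even function $K$ with integral 1 whose transform $k(t)=\int e^{itx}K(x)\,dx$ is of class $C^1$ and satisfies

$$|k(t)|+|k'(t)|\le C/(1+t^2).\tag{2.1}$$

Put

$$R=\|K\|_2^2,\qquad L=2K-K*K,\qquad g=(1-k)^2,\qquad w=1-g,$$

so that $w$ is the transform of $L$. By Plancherel's theorem, $(1+|x|)K$ and $(1+|x|)K'$ belong to $L^2$, whence $K,K'\in L^1$. The same holds for $K*K$ and $L$.

We call $K$ *monotone* if $k$ is non-increasing on $[0,\infty)$. We say that $K$ has *order $p$*, an even positive integer, if $(1-k(t))/t^p\to\kappa\ne0$ as $t\to0$, if $k(t)\neq1$ for $t\ne0$, and if

$$\int_0^T(1-t/T)^2w(t)\,dt>0\quad\text{for }0<T\le\infty.\tag{2.2}$$

In that case

$$c\min(1,t^{2p})\le g(t)\le C\min(1,t^{2p}).\tag{2.3}$$

We say that $K$ has *order $\infty$*, or is *flat-top*, if it is monotone and $k=1$ on $[-1,1]$. Monotone kernels satisfy (2.2), since $w\ge0$. For instance, $k(t)=\exp(-t^p)$ gives a monotone kernel of order $p$.

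PROPOSITION 2.1. *A symmetric unimodal probability density with finite variance which satisfies* (2.1) *is a kernel of order* 2.

*Proof.* Only (2.2) needs checking. For finite $T$ the integral equals $\int Lq$, where $q(x)=2T(y-\sin y)/y^3$ and $y=Tx$. The function $q$ is positive and even. It decreases on $(0,\infty)$, because $3\sin y<y(2+\cos y)$ for $y>0$. Hence $K*q$ is symmetric and unimodal, and

$$\int(K*K)q=\int K\cdot(K*q)\le(K*q)(0)=\int Kq.$$

Thus $\int Lq\ge\int Kq>0$. For $T=\infty$ the integral is $\pi(2K(0)-R)\ge\pi K(0)>0$. ∎

This covers the Gaussian, Laplace, triangular, Epanechnikov and biweight kernels, and the centred B-splines of order at least 2. The uniform kernel is excluded by (2.1).

Plancherel's theorem turns (1.2) into

$$CV(h)=-\frac1{2\pi}\int|\varphi_n(t)|^2w(ht)\,dt+\zeta(h),\tag{2.4}$$

where

$$\zeta(h)=\frac2{n-1}\Big(\frac{K(0)}h-\frac1{2\pi}\int|\varphi_n(t)|^2k(ht)\,dt\Big),\qquad|\zeta(h)|\le\frac{8\|K\|}{nh}.\tag{2.5}$$

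Let $K$ have order $p\le\infty$ and let the observations be distinct. Then $hCV(h)$ tends to $R/n$ as $h\to0$ and to $-L(0)<0$ as $h\to\infty$, so $\hat h$ exists.

The next lemma lets us compare a window with an average of smaller ones, even when $k$ oscillates.

LEMMA 2.2. *Let $K$ have order $p\le\infty$. There are $T_0\ge1$ and a probability measure $\nu$ on $(0,1]$ with $\int u^{-1}\nu(du)<\infty$ such that $W(t)=\int w(ut)\,\nu(du)$ satisfies*

$$W(t/T)-w(t)\ge c\,g(t)\,1_{\{|t|\le T\}}\quad\text{for }t\in\mathbb R,\ T\ge T_0.$$

*Proof.* If $p=\infty$, take $\nu=\delta_1$ and $T_0=1$. Let $p<\infty$. For $1\le a\le3/2$ let $\nu_a$ have density $c_au^{a-1}(1-u)^2$ on $(0,1)$, and let $W_a$ be the corresponding function. There is $\theta>0$ such that $W_a\ge1/2$ on $[0,\theta]$ for all $a$. For $t\ge\theta$,

$$t^aW_a(t)=c_a\int_0^\infty(1-v/t)_+^2\,v^{a-1}w(v)\,dv.$$

By (2.1) the right side is a continuous function of $(a,1/t)\in[1,3/2]\times[0,1/\theta]$. By (2.2) it is positive for $a=1$. So we can fix $a>1$ such that $W=W_a$ satisfies $W(t)\ge c_1(1+|t|)^{-a}$ for all $t$.

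By (2.3), $1-W(t)\le Ct^{2p}$. Hence, for a small fixed $\lambda>0$ and all large $T$, we have $1-W(t/T)\le g(t)/2$ when $|t|\le\lambda T$. For these $t$,

$$W(t/T)-w(t)=g(t)-(1-W(t/T))\ge g(t)/2.$$

If $|t|>\lambda T$ and $T$ is large, then $|w(t)|\le Ct^{-2}\le\frac12c_1(1+|t|/T)^{-a}$. The difference is then at least $\frac12c_1(1+|t|/T)^{-a}$, which suffices since $g$ is bounded. ∎

We shall use four standard tools. Let $G$ be even, bounded, continuous and integrable, with integral 1 and a $C^1$ transform $\tilde G$. Esseen's smoothing inequality [6, XVI.3] gives, for $T>0$,

$$\|G*F_n-F_n\|\le\frac1\pi\int_{-T}^T\frac{|\varphi_n(t)|\,|1-\tilde G(t)|}{|t|}\,dt+\frac{24\|G\|}{\pi T}.\tag{2.6}$$

The concentration function $Q_n(h)=\sup_x\mu_n([x,x+h])$ satisfies [14, Chapter III]

$$Q_n(h)\le Ch\int_{|t|\le1/h}|\varphi_n(t)|\,dt.\tag{2.7}$$

Let $U$ be the average of $\Gamma(X_i,X_j)$ over $i\ne j$, with $\Gamma$ symmetric. Hoeffding's decomposition [11] gives

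$$\operatorname{Var}U=\frac4n\operatorname{Var}E[\Gamma(X_1,X_2)\mid X_1]+\frac2{n(n-1)}E\,\Gamma_0(X_1,X_2)^2.\tag{2.8}$$

Here $\Gamma_0$ is the orthogonal projection of $\Gamma$ onto the complement of the functions of the form $u(x)+u(y)$. Finally, write $\dot Z=h\,dZ/dh$. Every absolutely continuous $Z$ satisfies

$$\sup_{a\le h\le b}Z(h)^2\le Z(b)^2+\int_a^b(Z^2+\dot Z^2)\,\frac{dh}h.\tag{2.9}$$

If $F$ has a density $f\le m$, put

$$B(h)=\frac1{2\pi}\int|\varphi(t)|^2g(ht)\,dt,\qquad V(h)=B(h)+\frac R{nh},\qquad M(h)=E\|K_h*\mu_n-f\|_2^2.$$

Then $V(h)-M(h)=\|K_h*f\|_2^2/n\le Cm/n$. The following lemma is a version of Stone's argument [18]. It is not needed for the upper bounds of Sections 3, 4 and 6.

LEMMA 2.3. *Let $f\le m$, $\xi=2\int f\,d\mu_n-\|f\|_2^2$ and $Z=CV+\xi-M$. Then*

$$E\big(Z(h)^2+\dot Z(h)^2\big)\le CmV(h)/n.\tag{2.10}$$

*Suppose moreover that $h_n\to0$ and $nh_n^2\sup_{h\le h_n}B(h)\to0$, where $f$ may vary with $n$ but $m$ is fixed. Then, in probability,*

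$$\sup_{h\le h_n}nh\,|CV(h)+\xi-V(h)|\to0.\tag{2.11}$$

*Proof.* The variable $Z(h)$ is the centred U-statistic built on

$$\Gamma(x,y)=f(x)+f(y)-L_h(x-y)-n^{-1}(K*K)_h(x-y).$$

We have $E\Gamma_0^2\le Cm/h$. Up to an additive constant, $E\Gamma(x,X_2)$ has transform $\varphi(t)(g(ht)-k(ht)^2/n)$. Its variance under $F$ is therefore at most $Cm(B(h)+n^{-2}h^{-1})$, and (2.8) bounds $EZ^2$ as required. The same argument applies to $\dot Z$, because $(xL)'$, $(x(K*K))'$ and $t(k^2)'$ are in $L^2$ and $|tg'(t)|\le Cg(t)^{1/2}$.

For $Y=nhZ$, (2.10) gives $E(Y^2+\dot Y^2)\le Cm(h+nh^2B(h))$. Now (2.9) on $(0,h_n]$ yields (2.11). ∎

**3. Estimating by cross-validated kernels.** Put

$$\rho_n=n^{-p/(2p+1)}\quad\text{if }p<\infty,\qquad\rho_n=n^{-1/2}\log n\quad\text{if }p=\infty.$$

For finite $p$ put also $\tau=n^{-1/(2p+1)}$.

THEOREM 3.1. *Let $K$ have order $p\le\infty$, and let $X_1,\dots,X_n$ be any real numbers. If $CV(h)\le CV(h')$ for all $0<h'\le h$, then*

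$$\|F_{h,n}-F_n\|\le C\rho_n.\tag{3.1}$$

*In particular,*

$$P\{\|\hat F-F\|>\varepsilon+C\rho_n\}\le2e^{-2n\varepsilon^2}\quad\text{for all }F\in\mathcal F,\ \varepsilon>0.\tag{3.2}$$

*For the Gaussian kernel one can take $C=6$.*

*Proof.* The main step is the estimate

$$\int_{|t|\le T}|\varphi_n(t)|^2g(ht)\,dt\le\frac{CT}n\quad\text{for }T\ge1/h.\tag{3.3}$$

The hypothesis, (3.1) and (3.3) are invariant under a common rescaling of the data and the window, so let $h=1$. For $T\ge T_0$, integrate the inequality $CV(1)\le CV(u/T)$ against $\nu(du)$. By (2.4) and (2.5),

$$\int|\varphi_n(t)|^2\big(W(t/T)-w(t)\big)\,dt\le CT/n.$$

Lemma 2.2 now gives (3.3) for $T\ge T_0$, and hence for $T\ge1$.

By (3.3) and the Schwarz inequality, for $j\ge1$,

$$\int_{2^{j-1}\le|t|\le2^j}\frac{|\varphi_n|\,|1-k|}{|t|}\,dt\le\Big(\frac{C2^j}n\Big)^{1/2}\Big(\frac2{2^j}\Big)^{1/2}\le\frac C{\sqrt n}.\tag{3.4}$$

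If $p=\infty$, the integrand vanishes on $[-1,1]$. If $p<\infty$, use $|\varphi_n|\le1$ on $|t|\le\tau$ and (3.3) on $\tau\le|t|\le1$ to obtain

$$\int_{|t|\le1}\frac{|\varphi_n|\,|1-k|}{|t|}\,dt\le C\tau^p+\frac C{\sqrt{n\tau}}\le C\rho_n.\tag{3.5}$$

Inequality (2.6) with $G=K$ and $T=n$ proves (3.1), and (3.2) follows from (1.1).

For the Gaussian kernel we have $0\le\zeta(h)\le2K(0)/(nh)$. Thus $CV(1)\le CV(1/T)$ gives

$$\int|\varphi_n(t)|^2\big(g(t)-g(t/T)\big)\,dt\le2\sqrt{2\pi}\,T/n.$$

The integrand is non-negative. For $T\ge2$ the ratio $g(t/T)/g(t)$ increases with $|t|$, so on $[-T,T]$ it is at most $g(1)/g(2)<0.21$. Hence (3.3) holds for $T\ge2$ with $C=6.4$. Apply (2.6) with $T=2^J\in[2\sqrt n,4\sqrt n)$, splitting the integral at $\tau_0=1.5\,n^{-1/5}$ and at $2,4,\dots,2^{J-1}$. This bounds $\|F_{1,n}-F_n\|$ by

$$\frac1\pi\Big(\frac{\tau_0^2}2+\sqrt{\frac{25.6}{n\tau_0}}+(J-1)\sqrt{\frac{12.8}n}+\frac{12K(0)}{\sqrt n}\Big)\le\frac{1.7}{n^{2/5}}+\frac{0.83\log n+2.7}{\sqrt n}\le\frac6{n^{2/5}}.\qquad∎$$

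Thus, for the Gaussian kernel, $P\{\|\hat F-F\|>\varepsilon\}\le\eta$ holds on all of $\mathcal F$ as soon as

$$n\ge(12/\varepsilon)^{5/2}\quad\text{and}\quad n\ge2\varepsilon^{-2}\log(2/\eta).$$

Since (3.1) is deterministic, it also applies to dependent observations. It allows an upper limit on the search for $h$.

A lower limit proportional to the sample interquartile range, on the other hand, destroys the guarantee. Mix the uniform laws on $[0,1]$ and $[0,\gamma]$ with weights $0.9$ and $0.1$, fix a large $n$, and let $\gamma\to0$. With probability at least $1/2$ the window stays bounded away from zero. The estimator then has a bounded Lipschitz constant, so its error is at least $1/20-o(1)$.

**4. The number of observations.** Let $K$ have finite order $p$. Define

$$A_p=\sup_f\frac{\|f^{(p-1)}\|}{\|f^{(p)}\|_2^{2p/(2p+1)}},\qquad c_K=A_p\,|\kappa|^{1/(2p+1)}\Big(\frac R{2p}\Big)^{p/(2p+1)},$$

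where $f$ runs over the probability densities in the Sobolev space $W_2^p(\mathbb R)$. Fourier inversion gives $\|f^{(p-1)}\|\le C(T^p+T^{-1/2}\|f^{(p)}\|_2)$ for every $T>0$, so $A_p$ is finite. Let $N(\varepsilon,\eta)$ be the least $N$ such that $P\{\|\hat F-F\|>\varepsilon\}\le\eta$ for all $n\ge N$ and all $F\in\mathcal F$.

THEOREM 4.1. *Let $K$ have finite order $p$, and let $\delta>0$.*

(a) *There is $F\in\mathcal F$ such that $P\{\|\hat F-F\|>(c_K-\delta)\rho_n\}\to1$.*

(b) *If $K$ is monotone, then $\sup_{F\in\mathcal F}P\{\|\hat F-F\|>(c_K+\delta)\rho_n\}\to0$.*

*Consequently, if $K$ is monotone, then for each $\eta\in(0,1)$,*

$$N(\varepsilon,\eta)\sim(c_K/\varepsilon)^{2+1/p}\quad\text{as }\varepsilon\to0.$$

Fix an even Schwartz probability density $\Omega$ whose transform $\omega$ vanishes outside $[-1,1]$, and put $\Omega^\alpha(x)=\alpha\Omega(\alpha x)$.

*Proof of* (a). Take a density that nearly attains $A_p$ and convolve it with $\Omega^\alpha$, $\alpha$ large. The result $f$ still nearly attains $A_p$, and its characteristic function has compact support. With $b=\|f^{(p)}\|_2^2$ we have $B(h)\sim\kappa^2bh^{2p}$ as $h\to0$. Put $h_n=(R/(2p\kappa^2bn))^{1/(2p+1)}$. Uniformly in $0<u\le1$,

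$$nh_nV(uh_n)=\frac{Ru^{2p}}{2p}+\frac Ru+o(1).$$

Fix $\gamma\in(0,1)$. For $u\le1-\gamma$ the main term exceeds its value at $u=1$ by at least $c_\gamma/u$. So (2.11) gives $P\{\hat h>(1-\gamma)h_n\}\to1$.

The bias $\beta(h)=\|K_h*F-F\|$ is continuous and positive, and it is bounded away from zero at infinity. By Fourier inversion, $\beta(h)\sim|\kappa|\,\|f^{(p-1)}\|h^p$ as $h\to0$. Therefore, with probability tending to one,

$$\beta(\hat h)\ge(1-o(1))(1-\gamma)^p\,|\kappa|\,\|f^{(p-1)}\|\,h_n^p.$$

The right side is as close to $c_K\rho_n$, in ratio, as we wish. It remains to note that $\|\hat F-F\|\ge\beta(\hat h)-\|K\|_1\|F_n-F\|$. ∎

For (b) we must show, without any assumption on $F$, that sampling noise uses up its expected share of the right side of (3.3).

LEMMA 4.2. *Let $K$ have finite order. Let $\psi\ge0$ be even and smooth, with compact support in $\mathbb R\setminus\{0\}$, and put $Y(h)=nh\int|\varphi_n(t)|^2\psi(ht)\,dt$. For every $\gamma>0$,*

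$$\sup_{F\in\mathcal F}P\Big\{\|\hat F-F_n\|>\gamma\rho_n\ \text{ and }\ Y(\hat h)<\int\psi-\gamma\Big\}\to0.$$

*Proof.* Fix $\eta\in(0,1/2)$. Constants may now depend on $\eta$ and $\psi$, but not on $F$ or $n$. Choose a non-random $b=b(F,n)$ with $P\{\hat h\ge b\}\ge\eta$ and $P\{\hat h>b\}\le\eta$. We first transfer (3.3) from the sample to $F$.

When $\hat h=1$, (2.3) and (3.3) give

$$\int_{|t|\le1}|\varphi_n|\le2\tau+C(\tau^{1-2p}/n)^{1/2}\le C\tau,\qquad\int_{1\le|t|\le T}|\varphi_n|\le CT/\sqrt n.$$

By (2.7) and rescaling, $Q_n(h)\le C(\tau h/\hat h+n^{-1/2})$ for all $h\le\hat h$. By (1.1), the event $\{\hat h\ge b\}$ meets the event $\{\|F_n-F\|\le Cn^{-1/2}\}$. Hence the concentration function $Q$ of $F$ satisfies

$$Q(h)\le C(\tau h/b+n^{-1/2})\quad\text{for }h\le b.\tag{4.1}$$

Let $\psi$ vanish outside $\alpha_1\le|t|\le\alpha_2$. Fix $h\le b$ and put $I=\{t:\alpha_1\le h|t|\le\alpha_2\}$. On $\{\hat h\ge b\}$, (3.3) gives $\int_I|\varphi_n|^2\le C/(nh)$. Also $E\int_I|\varphi_n-\varphi|^2\le2\alpha_2/(nh)$. By Markov's inequality, the event $\{\int_I|\varphi_n-\varphi|^2\le C/(nh)\}$ meets $\{\hat h\ge b\}$. Thus

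$$\int_I|\varphi(t)|^2\,dt\le C/(nh).\tag{4.2}$$

Let $\Psi$ be the transform of $\psi$. Then

$$Y(h)=\int\psi+\frac1n\sum_{i\ne j}\Psi\Big(\frac{X_i-X_j}h\Big),\qquad EY(h)=\int\psi+(n-1)h\int|\varphi(t)|^2\psi(ht)\,dt\ge\int\psi.$$

Since $\Psi$ decays rapidly, $E\Psi((X_1-X_2)/h)^2\le CQ(h)$. Put $v(x)=E\Psi((x-X_2)/h)$. By Plancherel's theorem and (4.2), $\|v\|_2^2+h^2\|v'\|_2^2\le Ch/n$. Therefore

$$Ev(X_1)^2\le Q(h)\sum_{l\in\mathbb Z}\max_{[lh,(l+1)h]}v^2\le\frac{CQ(h)}h\big(\|v\|_2^2+h^2\|v'\|_2^2\big)\le\frac{CQ(h)}n.$$

By (2.8) and (4.1), $\operatorname{Var}Y(h)\le CQ(h)\le C\tau$. The same bound holds for $\dot Y(h)$, which has the same form with $(t\psi)'$ in place of $\psi$. Now (2.9) gives

$$E\sup_{b/n^2\le h\le b}(Y(h)-EY(h))^2\le C\tau\log n\to0.$$

This settles the case $b/n^2\le\hat h\le b$. If $\hat h<b/n^2$, then (4.1) and $xK\in L^2$ give

$$\|\hat F-F_n\|\le\|K\|_1Q_n(b/n)+\int_{|x|>n}|K|\le C\big(n^{-1/2}+\|F_n-F\|\big).$$

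This exceeds $\gamma\rho_n$ with probability tending to zero uniformly in $F$. The case $\hat h>b$ has probability at most $\eta$, and $\eta$ was arbitrary. ∎

*Proof of Theorem 4.1*(b). Let $\delta<1$. Choose $u\in(0,1)$ close to 1 and then $\gamma\in(0,\min(1,c_K))$ so small that

$$\frac{R(1/u-1)+\gamma}{(1-\gamma)(1-u^{2p})}\le(1+\delta)\frac R{2p}.$$

The function $\Delta(t)=g(t)-g(ut)$ is non-negative, and $\int\Delta=2\pi(2K(0)-R)(1/u-1)$. Choose $\psi$ as in Lemma 4.2 with $\psi\le\Delta$ and $\int\psi\ge\int\Delta-\gamma$. Choose $\alpha>0$ such that on $[-\alpha,\alpha]$ we have $\psi=0$ and $\Delta(t)\ge(1-\gamma)\kappa^2(1-u^{2p})t^{2p}$.

By Lemma 4.2 and (1.1), it suffices to bound $\|\hat F-F_n\|$ for samples with $Y(\hat h)\ge\int\psi-\gamma$. Rescale so that $\hat h=1$. Since $k(t)\le k(ut)$, the inequality $CV(1)\le CV(u)$ together with (2.4) and (2.5) gives

$$n\int|\varphi_n|^2\Delta\le4\pi K(0)\Big(\frac1u-1\Big)\frac n{n-1}.$$

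Subtracting $Y(1)\ge\int\Delta-2\gamma$, we get for large $n$

$$n\int_{-\alpha}^\alpha|\varphi_n|^2\Delta\le2\pi R(1/u-1)+3\gamma.$$

Hence the probability density $v=\Omega^\alpha*\mu_n$ satisfies

$$\|v^{(p)}\|_2^2\le\frac1{2\pi}\int_{-\alpha}^\alpha t^{2p}|\varphi_n(t)|^2\,dt\le\frac{(1+\delta)R}{2p\kappa^2n}.$$

By the definition of $A_p$,

$$|\kappa|\,\|v^{(p-1)}\|\le(1+\delta)c_K\rho_n.\tag{4.3}$$

Put $G=K+(-1)^{p/2}\kappa\,(\Omega^\alpha)^{(p)}$. Then

$$G*F_n=\hat F+(-1)^{p/2}\kappa\,v^{(p-1)},\qquad1-\tilde G(t)=1-k(t)-\kappa t^p\omega(t/\alpha).$$

The ratio $|1-\tilde G|/|1-k|$ is bounded, and it is at most $\delta$ on some interval $[-\lambda,\lambda]$ with $\lambda<1$. Apply (2.6) with $T=n$, using (3.5) for $|t|\le\lambda$ and (3.3), (3.4) elsewhere. We obtain

$$\|G*F_n-F_n\|\le C\delta\rho_n+C_\delta\,n^{-1/2}\log n.$$

With (4.3) this gives $\|\hat F-F_n\|\le(c_K+C\delta+o(1))\rho_n$, uniformly over the samples considered. As $\delta$ is arbitrary, (b) follows. ∎

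The proof of (a) applies to every selector $H$ for which $M(H)/\inf M\to1$ in probability at the densities used there. So, for a monotone kernel of finite order, cross-validation has asymptotically the smallest worst error among all such selectors.

For $p=2$ the extremal density is a spline. The inequality defining $A_p$ is of Landau–Kolmogorov type (cf. [7]), and we compute the constant for completeness.

PROPOSITION 4.3. *We have $A_2^5=125/(864\sqrt3)$. Hence $c_K=0.1834\ldots$ and $c_K^{5/2}=0.0144\ldots$ for the Gaussian kernel.*

*Proof.* Let $a=\sqrt3-1$ and $b=\sqrt3+1$. Define

$$s(x)=\begin{cases}4b(x+a)^3-(x+a)^4,&-a\le x\le0,\\4a(b-x)^3-(b-x)^4,&0\le x\le b,\end{cases}$$

and $s=0$ elsewhere. Then $s\ge0$, $\int s=32\sqrt3/5$, and on $[-a,b]$,

$$s(x)=4+16x-12\sqrt3\,x|x|+8x^3-x^4.$$

Integration by parts gives, for $f\in W_2^2(\mathbb R)$,

$$\int s''f''=48\sqrt3\,f'(0)-24\int_{-a}^bf+24b\,f(-a)+24a\,f(b).$$

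In particular $\|s''\|_2^2=3072\sqrt3/5$. Suppose that $f\ge0$, $\int f=\int s$ and $\|f''\|_2=\|s''\|_2$. The Schwarz inequality then gives

$$48\sqrt3\,f'(0)\le\|s''\|_2^2+24\int s=48\sqrt3\,s'(0).$$

The ratio $\|f'\|^5/(\|f\|_1\|f''\|_2^4)$ is invariant under affine changes of the variable and multiplication by positive constants. Its maximum over $f\ge0$ is therefore $16^5/(\|s\|_1\|s''\|_2^4)=125/(864\sqrt3)$. For the Gaussian kernel, $\kappa=1/2$ and $R=1/(2\sqrt\pi)$. ∎

**5. Estimating by flat-top kernels.** In this section $K$ has order $\infty$. We first record that the logarithm in Theorem 3.1 is necessary.

THEOREM 5.1. *There are distributions $F=F^{(n)}$ with uniformly bounded densities such that $P\{\|\hat F-F\|>c\,n^{-1/2}\log n\}\to1$.*

It can be removed by giving up a little accuracy for the density. Call a selector $H=H_n(X_1,\dots,X_n)$ *$\delta$-efficient* at $f$ if

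$$P\{M(H)\le(1+\delta)\inf_hM(h)\}\to1.$$

For $\Lambda\ge\|K\|_1$ and $n>4\Lambda^2$, let $H_\Lambda$ minimize $CV(h)$ subject to $\|F_{h,n}-F_n\|\le\Lambda/\sqrt n$. A constrained rule of this kind was suggested in [10]. For distinct observations the minimum exists, since the constraint set is closed in $(0,\infty)$, is bounded above and contains all small $h$. By construction,

$$P\{\|F_{H_\Lambda,n}-F\|>\varepsilon+\Lambda/\sqrt n\}\le2e^{-2n\varepsilon^2}\quad\text{for all }F\in\mathcal F.$$

A density is *band-limited* if its characteristic function has compact support.

THEOREM 5.2. *There are constants $c,C,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$.*

(a) *If $\Lambda\ge C\log(1/\delta)$, then $H_\Lambda$ is $\delta$-efficient at every bounded density that is not band-limited.*

(b) *There is a bounded continuous density, not band-limited and not depending on $\delta$, at which every $\delta$-efficient selector $H$ satisfies*

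$$\limsup_{n\to\infty}P\{\sqrt n\,\|F_{H,n}-F\|>c\log(1/\delta)\}\ge1-\delta.$$

*In particular, a selector that is $\delta$-efficient at this density for all $\delta>0$ is not root-$n$ consistent for $F$.*

*Proof of Theorem 5.2*(a). The function $B$ is continuous, positive and non-decreasing, and $B(0+)=0$. For large $n$ the function $V$ attains its minimum $V_*$ at some $h_*$. We have $V_*\to0$, $h_*\to0$ and $nV_*\ge R/h_*\to\infty$. Hence $M/V\to1$ uniformly in $h$.

We claim that $\sup_h|Z(h)|/V(h)\to0$ in probability. For $h\ge1$ we have $V(h)\ge B(1)>0$. Also, by (2.4) and $L'\in L^1$,

$$|Z(h)|\le C(\|F_n-F\|+1/n)+|\xi-E\xi|.$$

For $l\ge1$ consider the interval

$$I_l=\{h\le1:\ B(h)\le2^lV_*,\ R/(nh)\le2^lV_*\}.$$

It contains every $h\le1$ with $V(h)\le2^lV_*$. Its logarithmic length is at most $\log(2^lnV_*/R)$, and $V\le2^{l+1}V_*$ on it. By (2.9) and (2.10),

$$E\sup_{h\le1}\frac{Z(h)^2}{V(h)^2}\le\sum_{l\ge1}\frac{E\sup_{I_l}Z^2}{(2^{l-1}V_*)^2}=O\Big(\frac{\log(nV_*)}{nV_*}\Big).$$

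This proves the claim.

Put $h_\delta=\min\{h_*,\,2R/(\delta nV_*)\}$, so that $V(h_\delta)\le(1+\delta/2)V_*$. For $T\ge1/h_\delta$, the monotonicity of $k$ and the inequality $V(h_*)\le V(1/T)$ give

$$\frac1{2\pi}\int_{|t|\le T}|\varphi(t)|^2g(h_\delta t)\,dt\le B(h_*)-B(1/T)\le\min\Big\{\frac{RT}n,\ \frac{2R}{\delta nh_\delta}\Big\}.$$

Use this with $T=2^j/h_\delta$ as in (3.4). Fourier inversion yields

$$\|K_{h_\delta}*F-F\|\le\frac C{\sqrt n}\sum_{j\ge1}\min\{1,(\delta2^j)^{-1/2}\}\le\frac{C\log(1/\delta)}{\sqrt n}.$$

Since $h_\delta\to0$, the asymptotic equicontinuity of the empirical process gives $\|K_{h_\delta}*(F_n-F)-(F_n-F)\|=o_P(n^{-1/2})$. So, if the constant in (a) is large enough, $h_\delta$ satisfies the constraint with probability tending to one. On that event $CV(H_\Lambda)\le CV(h_\delta)$, and the claim gives $V(H_\Lambda)\le(1+\delta/2+o_P(1))V_*$. ∎

*Proof of Theorems 5.1 and 5.2*(b). Let $\chi$ be even, smooth and non-increasing on $[0,\infty)$, with $\chi=1$ on $[-1/2,1/2]$ and $\chi=0$ outside $[-1,1]$. For $T\ge2$ put

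$$\chi_T(t)=\chi(t/T)-\chi(t),\qquad s_T(x)=\frac1\pi\int_0^\infty\chi_T(t)\sin(tx)\,dt.$$

The function $s_T$ is odd, and two integrations by parts show that $|s_T(x)|\le CT/(1+x^2)$. Take a finite or infinite sequence of integers with $n_1\ge16$ and $n_{j+1}\ge n_j^4$, and put $T_j=n_j^{1/4}$. For a small constant $a>0$,

$$f(x)=\frac1{\pi(1+x^2)}+a\sum_jn_j^{-1/2}s_{T_j}(x)$$

is a continuous probability density bounded by 1. We also require $5a^2L(0)\le R/2$. The characteristic function of $f$ is

$$\varphi(t)=e^{-|t|}+ia\operatorname{sign}(t)\,\vartheta(t),\qquad\vartheta=\sum_jn_j^{-1/2}\chi_{T_j}\ge0.$$

Let $n=n_j$ be large, $T=T_j$ and $h_0=T^{-2/3}$. Choose $t_0\ge1$ with $k(t_0)\le1/2$. By Fourier inversion, for every $h>0$,

$$(K_h*F-F)(0)=\frac a{2\pi}\int\vartheta(t)\frac{1-k(ht)}{|t|}\,dt\ge\frac a{2\pi\sqrt n}\log\frac{T\min(h,1)}{2t_0}.\tag{5.1}$$

On $|t|\ge1/h_0$ the terms with index below $j$ vanish, so $|\varphi(t)|^2\le5a^2/n$ there. Moreover, by Minkowski's inequality,

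$$\int_{|t|\ge1/h_0}|\varphi|^2\le CT/n,\qquad\text{whence}\qquad V(h_0)\le CT/n.$$

For $h\le h_0$ the difference $g(h_0t)-g(ht)$ vanishes on $|t|\le1/h_0$ and is at most $w(ht)$. Hence $B(h_0)-B(h)\le5a^2L(0)/(nh)$, and

$$V(h)-V(h_0)\ge\frac R{2nh}-\frac R{nh_0}\quad\text{for }h\le h_0.\tag{5.2}$$

For Theorem 5.1 take the one-term sequence $n_1=n$. As $nh_0^2B(h_0)\le CT^{-1/3}\to0$, (2.11) and (5.2) give $P\{\hat h>h_0/4\}\to1$. On this event the bias (5.1) is at least $cn^{-1/2}\log n$. The random part of the error is at most $\|K\|_1\|F_n-F\|$, and the theorem follows.

For Theorem 5.2(b) fix an infinite sequence. If $M(H)\le(1+\delta)M(h_0)$, then (5.2) and $V(h_0)\le CT/n$ give $1/H\le C(\delta T+T^{2/3})$. For large $j$ this is at most $2C\delta T$. If $\delta_0$ and $c$ are small enough, the bias (5.1) is then at least $2c\log(1/\delta)/\sqrt n$. By (1.1), after decreasing $\delta_0$ if necessary, the random part is smaller than half of this with probability at least $1-\delta$. ∎

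**6. Estimating by cross-validated splines.** Let $N$ be the cardinal B-spline of order $r\ge2$, supported on $[0,r]$. Put

$$N_{i,h}(x)=N(x/h-i),\qquad S_h(x,y)=\frac1h\sum_{i\in\mathbb Z}N_{i,h}(x)N_{i,h}(y),$$

and write $S_h$ also for the integral operator with this kernel. The density $S_h\mu_n$ has the distribution function denoted by $T_h^{(r,r)}F_n$ in [4, 5]. Its cross-validation criterion is

$$CV(h)=\|S_h\mu_n\|_2^2-\frac2{n(n-1)}\sum_{i\ne j}S_h(X_i,X_j).$$

For distinct observations, $CV$ is continuous, tends to $+\infty$ as $h\to0$, and tends to zero through negative values as $h\to\infty$. So it has a minimizer $\hat h$. Constants in this section depend only on $r$.

THEOREM 6.1. *Let $r\ge2$ and $\hat F=T_{\hat h}^{(r,r)}F_n$. For every sample of distinct points, $\|\hat F-F_n\|\le Cn^{-2/5}$. Consequently,*

$$P\{\|\hat F-F\|>\varepsilon+Cn^{-2/5}\}\le2e^{-2n\varepsilon^2}\quad\text{for all }F\in\mathcal F,\ \varepsilon>0.$$

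*Proof.* Let $\mathcal S_h$ be the closed span of the $N_{i,h}$ in $L^2$, and let $P_h$ be the orthogonal projection onto it. Define $P_h\mu_n\in\mathcal S_h$ by $(P_h\mu_n,s)=\int s\,d\mu_n$ for $s\in\mathcal S_h$. Then $S_h\mu_n=S_hP_h\mu_n$. Since $0\le S_h(x,y)\le1/h$,

$$CV(h)=\|S_h\mu_n\|_2^2-2\int S_h\mu_n\,d\mu_n+O\big(1/(nh)\big).\tag{6.1}$$

On $\mathcal S_h$ the operator $S_h$ convolves the B-spline coefficients with the even, finitely supported probability sequence $a_l=\int N(x)N(x-l)\,dx$. Its symbol (see [16]) satisfies

$$a_*:=(2/\pi)^{2r}\le a(\theta)=\sum_{l\in\mathbb Z}\Big(\frac{\sin(\theta/2)}{\theta/2+\pi l}\Big)^{2r}\le1-\frac23\sin^2\frac\theta2,$$

the upper bound being the value of the sum for $r=2$. Moreover,

$$\Big\|\sum_jc_jN_{j,h}\Big\|_2^2=\frac h{2\pi}\int_{-\pi}^\pi\Big|\sum_jc_je^{ij\theta}\Big|^2a(\theta)\,d\theta.$$

It follows that

$$\|s-S_hs\|_2\le(1-a_*)\|s\|_2\quad\text{for }s\in\mathcal S_h.\tag{6.2}$$

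It also follows that for $s\in\mathcal S_1$ the second differences of the coefficients of $S_1s$ have $\ell^2$ norm at most $C\|s-S_1s\|_2$.

Rescale so that $\hat h=1$. For integers $m\ge1$ put

$$f=S_1\mu_n,\qquad s_m=P_{1/m}\mu_n,\qquad d_m=s_m-f.$$

Since $\mathcal S_1\subset\mathcal S_{1/m}$, we have $d_m\in\mathcal S_{1/m}$ and $P_1d_m=d_1=s_1-S_1s_1$.

The operator $S_h$ is positive and reproduces linear functions, and its kernel vanishes for $|x-y|>rh$. So for $h\le1$ the difference $|f-S_hf|(x)$ is at most $rh$ times the variation of $f'$ on $[x-r,x+r]$. That variation is bounded by the sum of the absolute second differences of boundedly many neighbouring coefficients of $f$. Hence

$$\|f-S_{1/m}f\|_2\le\frac Cm\|d_1\|_2\le\frac Cm\|d_m\|_2.\tag{6.3}$$

Add $\|s_m\|_2^2$ to both sides of $CV(1)\le CV(1/m)$. By (6.1)–(6.3),

$$\|d_m\|_2^2\le\|s_m-S_{1/m}s_m\|_2^2+\frac{Cm}n\le\Big(1-a_*+\frac Cm\Big)^2\|d_m\|_2^2+\frac{Cm}n.$$

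Thus $\|d_m\|_2^2\le Cm/n$ for all $m\ge m_0(r)$. Since $d_m=P_{1/m}d_{mm_0}$, the bound holds for every $m$. Writing $D$ for the signed measure $\mu_n-f\,dx$, we have proved the following analogue of (3.3):

$$\Big|\int s\,dD\Big|\le C\sqrt{m/n}\,\|s\|_2\quad\text{for }s\in\mathcal S_{1/m}.\tag{6.4}$$

Fix $x$ and put $\psi_h=\sum_{(i+r)h\le x}N_{i,h}$, so that

$$1_{(-\infty,x-rh]}\le\psi_h\le1_{(-\infty,x]}.$$

For $h=2^{-j}$, $j\ge1$, the difference $\psi_h-\psi_{2h}$ lies in $\mathcal S_h$ and has $L^2$ norm at most $C\sqrt h$. By (6.4), its integral against $D$ is at most $C/\sqrt n$ in absolute value.

Next fix a smooth non-increasing $\chi$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. With $\ell=n^{1/5}$ put $\psi=\sum_i\chi((i-x)/\ell)N_{i,1}$. Then $\psi_1-\psi\in\mathcal S_1$ has norm at most $C\sqrt\ell$. As $(a_l)$ is an even probability sequence, $\|\psi-S_1\psi\|\le C\ell^{-2}$. Therefore

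$$\Big|\int\psi\,dD\Big|=\Big|\int(\psi-S_1\psi)\,d\mu_n\Big|\le C\ell^{-2}.$$

Summing these estimates, with $h=2^{-J}$ and $J=\lceil\log_2n\rceil$, we get for every $x$

$$\Big|\int\psi_h\,dD\Big|\le C\big(\ell^{-2}+\sqrt{\ell/n}+J/\sqrt n\big)\le Cn^{-2/5}.$$

Since $0\le f\le1$, this gives $F_n(x)\ge\hat F(x)-rh-Cn^{-2/5}$. The same estimate with $x+rh$ in place of $x$ gives $F_n(x)\le\hat F(x)+rh+Cn^{-2/5}$. As $h\le1/n$, the first assertion follows, and (1.1) yields the second. ∎
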